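# How much capacity can the division of vehicles over lanes add to the blocked Fixed-Cycle Traffic-Light queue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A turning vehicle that waits for pedestrians blocks its lane. Timmerman and Boon asked how turning and straight-going vehicles should therefore be divided over the lanes of a fixed-cycle traffic light. We study the capacity under arbitrary division rules, for $m\ge2$ unbounded lanes that are all open to both movements and discharge at most one vehicle per slot each. No rule improves on the best fixed split by more than a factor $m/\lfloor m/2\rfloor$, and this factor is sharp. When pedestrians occupy the whole walk interval, we give a capacity-optimal rule that uses two counters. On every arrival sequence, it clears the first $n$ vehicles at most three cycles later than any rule that knows the future. If, moreover, the pedestrian-free share of the green time $g$ matches the turning fraction, the unavoidable loss per lane is of order $\sqrt g$ with two lanes and bounded with three or more. We find the exact constants. For random pedestrians with nonincreasing blocking probabilities, we determine the optimal capacity per lane up to $O(\sqrt{g\log g})$ for a fixed turning fraction.

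## 1 Introduction

At many intersections, pedestrians and vehicles receive a green light together. A turning vehicle then has to yield, and the vehicles behind it lose green time that they could have used. Timmerman and Boon [9] added this mechanism to the Fixed-Cycle Traffic-Light (FCTL) queue [1, 6] and called the result the blocked FCTL (bFCTL) queue. They derived its capacity and its queue-length distribution. Comparing several two-lane designs, they found that mixing the two movements can be better than separating them. They left the optimal division of vehicles over the lanes as a problem for further study [9, Section 5].

The divisions compared in [9] are *fixed splits*: each vehicle joins a lane with a probability that depends only on its movement. Every lane then receives the two movements in random order. A rule with memory can also influence this order. We determine how much capacity this can add and which rule adds the most.

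The useful order is known from the tandem design of Xuan, Daganzo and Cassidy [10], which is the closest earlier idea. There, through and turning vehicles stand behind one another in batches, so that all lanes discharge in both phases of a signal with a separate turn phase. The batches are formed by a mid-block pre-signal that holds back one movement while releasing the other. Flexible lane use has also been optimized numerically, see e.g. [4, 7]. In our setting there is no pre-signal and no place to hold a vehicle back, and the only decision is which lane it joins. We are not aware of an earlier optimal rule, or of sharp bounds over all rules, for this setting.

For lanes that are all open to both movements, we obtain the following results.

1. When pedestrians occupy the whole walk interval, a two-counter rule has a clearing time within three cycles of the optimum on every input (Theorem 1). It attains the optimal capacity, which we compute exactly (Theorem 2).
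2. In the same setting, with a matched signal, we find the sharp asymptotics of the capacity that every rule must lose (Theorem 3).
3. For random pedestrians we give an upper bound on the capacity. For nonincreasing blocking probabilities, two lanes already attain it up to $O(\sqrt{g\log g})$ (Theorem 4).
4. The largest possible gain over the best fixed split is a factor $m/\lfloor m/2\rfloor$. This is 2 for two lanes and 3 for three lanes (Theorem 5).

### Paper outline

Section 2 describes the model. Section 3 contains the rules and the bounds, and Section 4 evaluates them in examples. Section 5 discusses the limitations. A standard stability criterion is proved in the appendix.

## 2 Detailed model description

As in [9, Section 4.4], each lane is a separate queue. We abbreviate $a=g_1$ and $b=g_2$.

**Assumption 1 (Signal and pedestrians).** A cycle consists of $a\ge1$ *walk slots*, then $b\ge1$ *free slots*, and then $r$ red slots. The first $g=a+b$ slots are green. In green slot $i$ the crossing is occupied with probability $q_i$, independently of other slots and of the vehicle arrivals. We have $q_i=0$ for $i>a$.

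We call the crossing *saturated* if $q_1=\dots=q_a=1$. This is the case used for the comparison of lane designs in [9].

**Assumption 2 (Lanes).** There are $m$ first-in-first-out lanes of unlimited length, initially empty and open to both movements. Vehicles join at the start of their arrival slot. In each green slot the first vehicle of each nonempty lane departs, unless it turns and the crossing is occupied. No other vehicles depart.

**Assumption 3 (Arrivals).** The numbers of arrivals in different slots are independent and have finite variance. Their distributions depend only on the position in the cycle. The mean number of arrivals per cycle is $\lambda>0$. Each vehicle turns with probability $p\in(0,1)$, independently of everything else.

**Assumption 4 (Division rules).** A *rule* assigns each vehicle irrevocably to a lane when it arrives. It may use randomization, the entire past, and all future arrival times and movements. It may not use the pedestrians of the current or later slots.

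Let $A_t$ be the number of arrivals in the first $t$ cycles, and $Q_t$ the number of vehicles present at the end of cycle $t$. A rule is *stable* if
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[Q_t]<\infty .$$
The *optimal capacity* $C^*$ is the supremum of $\lambda$ over all arrival processes that admit a stable rule. All our stability conditions depend on the arrival distributions only through $\lambda$.

Let $r_0(p)$ be the single-lane capacity of [9], that is, the mean number of departures per cycle from a lane that never empties and whose vehicles turn independently with probability $p$. Then $r_0(0)=g$ and $r_0(1)=\sum_{i=1}^g(1-q_i)$. For a saturated crossing [9, Section 4.1],
$$r_0(p)=b+\sum_{i=1}^{a}(1-p)^i. \tag{2.1}$$
A fixed split gives lane $l$ a flow $\lambda_l$ with turning fraction $p_l\in[0,1]$. The capacity of the best fixed split is thus
$$C^{\rm fix}=\max\Big\{\sum_l\lambda_l:\ 0\le\lambda_l\le r_0(p_l),\ \ \sum_lp_l\lambda_l=p\sum_l\lambda_l\Big\}.$$

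**Remark 1.** In [9], any number of vehicles may pass through an empty lane in one slot. This convention does not affect $r_0$, but a rule could exploit it to send an unlimited flow through one lane. We therefore allow one departure per lane per slot, as is done for turning flows in [8].

**Remark 2.** Assumption 2 ignores conflicts between a turning vehicle in one lane and a straight-going vehicle in another. Our upper bounds on the capacity remain valid if departures are restricted further. The rule of Theorem 4, which supplies the extremal examples for Theorem 5, also works when the two movements never have green together.

## 3 Optimal rules and capacity bounds

In Subsections 3.1–3.3 the crossing is saturated. Subsections 3.4 and 3.5 allow general $q_i$.

### 3.1 The tandem rule

We pack the vehicles into *platoons* $1,2,\dots$, and send platoon $k$ to lane $k \bmod m$. A platoon has $a$ front places, reserved for straight-going vehicles, and $b$ rear places, open to all vehicles. At most $m$ platoons are being filled at any time, as in bounded-space bin packing [5]. The counter $\alpha$ is the number of front places filled or skipped, and $\beta$ is the number of rear places filled.

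> **Algorithm 1 (Tandem rule).** Start with $\alpha=\beta=0$. Treat each arriving vehicle as follows.
>
> 1. If it goes straight and $\alpha<a(\lfloor\beta/b\rfloor+m)$, increase $\alpha$ by one. Put the vehicle in the front of platoon $\lceil\alpha/a\rceil$.
> 2. Otherwise, increase $\beta$ by one and then replace $\alpha$ by $\max\{\alpha,a\lceil\beta/b\rceil\}$. Put the vehicle in the rear of platoon $\lceil\beta/b\rceil$.

Both steps preserve the inequalities
$$a\lceil\beta/b\rceil\le\alpha\le a(\lfloor\beta/b\rfloor+m). \tag{3.1}$$
An increase of $\alpha$ in step 2 *skips* front places, and only a turning vehicle can cause it. We write $\alpha_n,\beta_n$ for the counters after vehicle $n$. Platoon $k$ is *complete* once $\beta\ge bk$. By (3.1), it then receives no more vehicles.

**Example 1.** Let $m=a=b=2$, and write S for straight and T for turning. The arrivals SSSTSSTTST produce the platoons SSTS, SSTT and ST. The last arrival skips one front place of the third platoon.

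**Lemma 1.** *Platoon $k+m$ receives no vehicle before platoon $k$ is complete. If, at the start of a cycle, all vehicles of a platoon have arrived and all earlier platoons in its lane have left, then the platoon has left by the end of that cycle.*

*Proof.* Just before a vehicle enters the front of platoon $k+m$, we have $a(k+m-1)\le\alpha<a(\lfloor\beta/b\rfloor+m)$, so $\beta\ge bk$. Just before a vehicle enters its rear, $\beta\ge b(k+m-1)\ge bk$. This proves the first claim.

Once platoon $k$ has a rear vehicle, $\alpha\ge ak$. Its front vehicles therefore precede its rear vehicles. The former have all left after the $a$ walk slots, and the latter after the $b$ free slots. ∎

The next lemma says that no assignment uses fewer green slots than the tandem rule uses places.

**Lemma 2.** *Let $v\le n$, and let $J$ be an integer with $\alpha_{v-1}\le aJ$ and $\beta_{v-1}\le bJ$. Number the green slots $1,2,\dots$ from the start of any cycle no later than the arrival cycle of vehicle $v$. For an arbitrary assignment, let $d_l$ be the last slot in which one of the vehicles $v,\dots,n$ leaves lane $l$, with $d_l=0$ if there is none. Then*
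$$\alpha_n+\beta_n\le gJ+\sum_l d_l .$$

*Proof.* Suppose that the slots $1,\dots,d_l$ comprise $x_l$ walk slots and $y_l$ free slots. Then $a\lceil y_l/b\rceil\le x_l\le a(\lfloor y_l/b\rfloor+1)$. Summing over the lanes shows that
$$\alpha'_n=aJ+\sum_lx_l,\qquad\beta'_n=bJ+\sum_ly_l$$
also satisfy (3.1). Put $(\alpha'_{v-1},\beta'_{v-1})=(aJ,bJ)$, $\sigma=\alpha+\beta$ and $\sigma'=\alpha'+\beta'$. Each additional vehicle increases $\sigma'$ by at least one and does not decrease $\beta'$. A turning vehicle leaves in a free slot, so it increases $\beta'$ by at least one.

We prove by induction that
$$\beta_n\le\beta'_n\quad\text{and}\quad\sigma_n\le\sigma'_n .$$
Both inequalities hold at index $v-1$.

Suppose that vehicle $n$ turns. Then $\beta_n=\beta_{n-1}+1\le\beta'_n$. If no place is skipped, $\sigma_n=\sigma_{n-1}+1\le\sigma'_n$. Otherwise $\alpha_n=a\lceil\beta_n/b\rceil\le a\lceil\beta'_n/b\rceil\le\alpha'_n$, and again $\sigma_n\le\sigma'_n$.

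Suppose that vehicle $n$ goes straight. Then $\sigma_n=\sigma_{n-1}+1\le\sigma'_n$. If we had $\beta_n>\beta'_n$, the vehicle would have been placed in step 2 and $\beta'_n=\beta_{n-1}$. By (3.1) we would get
$$\alpha'_n\le a(\lfloor\beta_{n-1}/b\rfloor+m)=\alpha_{n-1}.$$
Hence $\sigma'_n\le\sigma_{n-1}$, a contradiction. ∎

**Theorem 1.** *Let the crossing be saturated, and take any sequence of arrival times and movements. If some assignment lets vehicles $1,\dots,n$ all leave by the end of cycle $E$, then under the tandem rule they all leave by the end of cycle $E+3$.*

*Proof.* Vehicles after $n$ do not delay earlier ones, so we delete them. For a nonempty platoon $k$, let $t_k$ and $e_k$ be the arrival and departure cycles of its last vehicle. Put $e_k=0$ for $k\le0$. Lemma 1 gives $e_k\le\max\{e_{k-m},t_k\}+1$. By iteration, there are $i\ge0$ and a nonempty platoon $j=k-im$ with
$$e_k\le t_j+i+1 .$$

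Let $v$ be the last vehicle of platoon $j$. Then $\beta_{v-1}<bj$, so (3.1) allows us to apply Lemma 2 with $J=j+m-1$. Counting slots from the start of cycle $t_j$, we obtain
$$\alpha_n+\beta_n\le g\big(j+m-1+m(E-t_j+1)\big).$$
Platoon $k$ is nonempty, so $\alpha_n>a(k-1)$. By (3.1), $\beta_n\ge b(k-m)$, and thus $\alpha_n+\beta_n>g(k-m)$. The two bounds give $im<2m+m(E-t_j+1)$. Therefore $i\le E-t_j+2$ and $e_k\le E+3$. ∎

### 3.2 The optimal capacity

Algorithm 1 commutes with adding $(a,b)$ to the counters. The reduced counters
$$\big(\alpha_n-a\lfloor\beta_n/b\rfloor,\ \beta_n\bmod b\big)$$
therefore form a Markov chain with at most $b(ma+1)$ states. A suitable run of turning vehicles leads from any state to $(0,0)$, so there is a single closed class and a unique stationary distribution $\pi$. The long-run number of skipped places per vehicle is
$$w=p\sum_{x=0}^{a-1}(a-x)\,\pi(x,0).$$
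Almost surely $(\alpha_n+\beta_n)/n\to1+w$. By (3.1), the number of complete platoons is $(\alpha_n+\beta_n)/g+O(1)$. The long-run number of skipped places per platoon is thus
$$\omega=\frac{gw}{1+w}.$$

Let $N_j$ denote the number of straight-going vehicles before the $j$th turning vehicle. It has a negative binomial distribution.

**Theorem 2.** *For a saturated crossing,*
$$C^*=\frac{mg}{1+w}=m(g-\omega).$$
*The tandem rule is stable if $\lambda<C^*$. If $\lambda>C^*$, then $\liminf_t Q_t/t>0$ almost surely under every rule. For $m=2$,*
$$\omega=\frac{\mathbb P(N_b\ge a)\,\mathbb E[(a-N_{b+1})^+]+\mathbb P(N_{b+1}<a)\,\mathbb E[(a-N_b)^+]}{\mathbb P(N_b\ge a)+\mathbb P(N_{b+1}<a)}. \tag{3.2}$$

*Proof.* Take any rule, and apply Lemma 2 with $v=1$, $J=0$ and $n=A_t$, counting slots from the first cycle. A vehicle at the head of a lane leaves within $a+1$ green slots, so
$$\alpha_{A_t}+\beta_{A_t}\le mgt+(a+1)Q_t .$$
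The left side divided by $t$ tends to $\lambda(1+w)$. Hence $Q_t$ grows linearly if $\lambda(1+w)>mg$.

Now take the tandem rule. Let $K_t=\lfloor\beta_{A_t}/b\rfloor$, and let $D_t\le K_t$ be the largest number such that platoons $1,\dots,D_t$ have left by the end of cycle $t$. Any $m$ consecutive platoons use different lanes, so Lemma 1 gives $D_t\ge\min\{K_{t-1},D_{t-1}+m\}$. For $W_t=K_t-D_t$ we obtain
$$W_t\le(W_{t-1}-m)^++K_t-K_{t-1},\qquad Q_t\le g(W_t+m).$$
Platoons are completed at rate $(1+w)/g$ per vehicle. Lemma A in the appendix now gives stability when $\lambda(1+w)<mg$.

Finally, let $m=2$. Call the first time at which $\alpha\ge ak$ and $\beta\ge b(k-1)$ *epoch* $k$. We claim that the counters then equal $(ak,\,b(k-1)+e)$ with $e\in\{0,1\}$. This is clear for $k=1$.

After epoch $k$, straight-going vehicles fill the front of platoon $k+1$, and turning vehicles fill the rear of platoon $k$. Let $N$ be the number of straight-going vehicles that arrive after the epoch and before the $(b+1-e)$th subsequent turning vehicle. There are two cases.

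- If $N<a$, that turning vehicle skips $a-N$ places. This is epoch $k+1$, with $e=1$.
- If $N\ge a$, then $\alpha$ reaches $a(k+1)$ while $\beta\le bk$. All vehicles then go to the rear until $\beta=bk$. This is epoch $k+1$, with $e=0$, and no place has been skipped.

The values of $e$ thus form a two-state Markov chain. It moves from 0 to 1 with probability $\mathbb P(N_{b+1}<a)$, and from 1 to 0 with probability $\mathbb P(N_b\ge a)$. Averaging $\mathbb E[(a-N_{b+1-e})^+]$ over its stationary distribution gives (3.2). ∎

For $m=1$ we have $\omega=\mathbb E[(a-N_1)^+]$, and Theorem 2 reduces to (2.1).

### 3.3 The loss that no rule can avoid

By Theorem 2, $\omega$ is the least capacity that the pedestrians cost, per lane and per cycle. A lane that carries $g$ vehicles per cycle needs on average $pg$ free slots. We therefore call the signal *matched* if $b=pg+O(1)$. This is the longest walk interval that could be compatible with a bounded loss.

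**Theorem 3.** *Let the crossing be saturated. Fix $m$ and $p$, and let $g\to\infty$ with $b-pg\to\theta\in\mathbb R$. Then $\omega=g-C^*/m$ satisfies*
$$\omega\sim\begin{cases}(1-p)\,g,&m=1,\\[1ex]\sqrt{\dfrac{(1-p)\,g}{2\pi p}},&m=2,\\[2.5ex]\dfrac{\theta}{p\,(e^{2(m-2)\theta}-1)},&m\ge3.\end{cases}$$
*For $\theta=0$ the last expression is to be read as $1/(2p(m-2))$.*

For $m\ge3$, the scaled difference of the counters behaves like a Brownian motion reflected at $1$ and $m-1$. The limit has the form of the classical regulator rate for that process [2], and we prove it with the corresponding test function. For $m=2$ the interval shrinks to a point, which explains the larger loss.

*Proof.* The case $m=1$ follows from (2.1). For $m=2$, both $N_b$ and $N_{b+1}$ have mean $a+O(1)$ and variance asymptotic to $(1-p)g/p$. By the central limit theorem and uniform integrability, both expectations in (3.2) have the stated asymptotics. So does their weighted average.

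Let $m\ge3$ and $Z_n=\alpha_n/a-\beta_n/b$. By (3.1), $0\le Z_n\le m$. Write
$$Z_n=Z_{n-1}+\xi_n+L_n-R_n, \tag{3.3}$$
where

- $\xi_n=1/a$ if vehicle $n$ goes straight, and $\xi_n=-1/b$ if it turns;
- $aL_n$ is the number of places that vehicle $n$ skips;
- $R_n=1/a+1/b$ if vehicle $n$ goes straight and is placed in step 2, and $R_n=0$ otherwise.

Algorithm 1 gives $L_n\le1$ and
$$L_n>0\ \Rightarrow\ Z_n=1-1/b,\qquad R_n>0\ \Rightarrow\ Z_n\ge m-1. \tag{3.4}$$
The $\xi_n$ are independent and of size $O(1/g)$, with
$$\mathbb E[\xi_n]=\frac{b-pg}{ab}=\frac{\theta+o(1)}{ab},\qquad\mathbb E[\xi_n^2]=\frac{1+o(1)}{ab}. \tag{3.5}$$

*Step 1: the corrections occur near $1$ and $m-1$.* Let $K=(m+1)g$. During any $K$ arrivals, $\alpha+\beta$ grows by at least $K$ and $Z$ changes by at most $m$. Hence $\beta$ grows by at least $b$ and enters every residue class modulo $b$. When $\beta$ has just become congruent to 1, (3.1) gives $Z\ge1-1/b$. When it has just become $bk$, inequality (3.1) before that step gives $\alpha\le a(k+m-1)$, so $Z\le m-1$.

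Put $\delta=g^{-1/4}$. For $n>K$, let $\mathcal G_n$ be the event that every sum of consecutive terms among $\xi_{n-K},\dots,\xi_n$ has absolute value at most $\delta$. These sums have mean $O(1/g)$. Hoeffding's inequality [3] gives
$$\mathbb P(\mathcal G_n^c)=O(g^2e^{-c\sqrt g})$$
for some $c>0$, uniformly in $n$.

Let $\tau$ be the last index before $n$ with $Z_\tau\ge1-1/b$. We have shown that $\tau\ge n-K$, and (3.4) gives $R_i=0$ for $\tau<i<n$. Likewise, $L_i=0$ strictly between $n$ and the last earlier index with $Z\le m-1$, which is also at least $n-K$. On $\mathcal G_n$ we conclude that
$$1-1/b-\delta\le Z_{n-1}+\xi_n\le m-1+\delta .$$
Together with (3.4), this locates the interval between $Z_{n-1}+\xi_n$ and $Z_n$ on $\mathcal G_n$. It lies within $O(\delta)$ of $1$ if $L_n>0$, and within $\delta$ of $m-1$ if $R_n>0$.

*Step 2: a balance equation.* Choose $\varphi$ with
$$\varphi'(z)=\frac{1-e^{2\theta(m-1-z)}}{\theta},$$
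or $\varphi'(z)=2(z-m+1)$ if $\theta=0$. Then $\tfrac12\varphi''+\theta\varphi'=1$, $\varphi'(m-1)=0$ and $\varphi'(1)<0$. Taylor's formula and (3.5) give, uniformly in $n$,
$$\mathbb E[\varphi(Z_{n-1}+\xi_n)-\varphi(Z_{n-1})]=\frac{1+o(1)}{ab}.$$
Step 1 gives, uniformly in $n>K$,
$$\mathbb E[\varphi(Z_n)-\varphi(Z_{n-1}+\xi_n)]=(\varphi'(1)+O(\delta))\,\mathbb E[L_n]+O(\delta)\,\mathbb E[R_n]+o(g^{-2}).$$

Add these equations and take the long-run average over $n$, for fixed $g$. The left side averages to zero, because $Z_n$ is bounded. The average of $\mathbb E[L_n]$ is $w/a$. By (3.3) and (3.5), the average of $\mathbb E[R_n]$ is $w/a+O(g^{-2})$. Therefore
$$0=\frac{1+o(1)}{ab}+(\varphi'(1)+o(1))\,\frac wa .$$
So $bw\to-1/\varphi'(1)$, and $\omega=gw/(1+w)$ has the stated limit. ∎

### 3.4 Random pedestrians

For general $q_i$, let $U$ be the largest $u$ for which there is an $x\in[0,1]^g$ with
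$$(1-p)u\le\sum_{i=1}^g(1-x_i),\qquad pu\le\sum_{i=1}^gx_i(1-q_i). \tag{3.6}$$
Here $x_i$ represents the probability that a turning vehicle heads a lane in slot $i$. Taking $x_i=p$ shows that $U\ge b$, and adding the two inequalities shows that $U\le g$. For a saturated crossing, $U=\min\{g,b/p\}$.

To approach this value we use the *rotation rule*. It cuts the arrival sequence into consecutive groups of $h$ vehicles. Platoon $k$ consists of the straight-going vehicles of group $k-1$, followed by the turning vehicles of group $k$, with group 0 empty. It goes to lane $k\bmod m$. With two lanes, this amounts to exchanging the signs "straight" and "turn" at the lane entrances after every $h$ vehicles.

**Theorem 4.**

(i) *For all $m$ and all $q_i$, we have $C^*\le mU$.*

(ii) *If $m\ge2$ and $q_1\ge\dots\ge q_a$, then a rotation rule is stable whenever*
$$\lambda<m\Big(U-\frac{2\sqrt{g\ln g}}{p(1-p)}-6\Big). \tag{3.7}$$
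*With $s=\lfloor(1-p)U\rfloor$, this remains true if straight-going vehicles may leave only in slots $1,\dots,s$ and turning vehicles only in slots $s+1,\dots,g$.*

*Proof.* (i) Take a stable rule and consider the first $T$ cycles. Let $x_i$ be the expected fraction of lane–cycle pairs in which a turning vehicle heads the lane in slot $i$. The expected number of straight departures is at most $mT\sum_i(1-x_i)$. The pedestrians of a slot are independent of the vehicles then at the head, so the expected number of turning departures is $mT\sum_ix_i(1-q_i)$.

The expected numbers of arrivals are $(1-p)\lambda T$ and $p\lambda T$, and each exceeds the corresponding expected departures by at most $\mathbb E[Q_T]$. Let $T\to\infty$ along a sequence on which $\mathbb E[Q_T]$ is bounded and $x$ converges. Then $u=\lambda/m$ satisfies (3.6).

(ii) We may assume that the right side of (3.7) is positive. Put
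$$\nu=\sqrt{g\ln g}\ge1,\qquad h=\Big\lfloor U-\frac{2\nu}{p(1-p)}\Big\rfloor .$$
Then $6\le h\le g$ and $1\le s\le g-1$. An optimal $x$ in (3.6) has $\sum_ix_i\le g-s$. Since $1-q_i$ is nondecreasing, it follows that $pU\le\sum_{i>s}(1-q_i)$. Hence
$$(1-p)h+\nu\le s,\qquad ph+\nu\le\sum_{i>s}(1-q_i)-\nu .$$

Call a platoon *regular* if it has at most $s$ straight-going and at most $ph+\nu$ turning vehicles. Call a cycle *good* if the crossing is unoccupied in at least $ph+\nu$ of the slots $s+1,\dots,g$. By Hoeffding's inequality, a platoon is irregular with probability at most $2g^{-2}$, and a cycle is good with probability at least $1-g^{-2}$.

Platoon $k$ is complete once group $k$ has arrived. Because $m\ge2$, this happens before platoon $k+m$ begins, so the platoons of a lane do not interleave. With or without the extra restriction on departures, two facts hold:

- a complete regular platoon that heads a lane at the start of a good cycle leaves during that cycle;
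- a lane that is nonempty at the start of any cycle discharges at least one vehicle.

Fix a lane. Give each complete regular platoon still present weight 1. Give each complete irregular platoon a weight equal to its remaining number of vehicles, which is at most $2h$. Let $W_t$ be the total weight after cycle $t$, and let $G_t$ indicate that cycle $t$ is good. Then
$$W_t\le(W_{t-1}-G_t)^++I_t,$$
where $I_t$ counts 1 for each regular and $2h$ for each irregular platoon of this lane completed in cycle $t$. The lane holds at most $2h(W_t+1)$ vehicles.

We apply Lemma A to the chain that records the number of arrivals modulo $mh$ and the last $2h$ movements. The mean input per arriving vehicle is at most $(1+4/g)/(mh)$. The lane is therefore stable if
$$\lambda<mh\,\frac{1-g^{-2}}{1+4/g}.$$
The right side is at least $mh(1-5/g)\ge m(h-5)$, which exceeds the bound in (3.7). ∎

**Remark 3.** Part (ii) fails for arbitrary $q_i$. Take $p=1/2$, $g$ even and $(q_i)=(1,0,1,0,\dots)$, so that $U=g$. The green slots alternate exactly as for a saturated crossing with $a=b=1$. The first part of the proof of Theorem 2 thus gives $C^*\le mg/(1+w)$, with $w$ computed for $a=b=1$. In that case $\alpha-\beta$ is a birth–death chain on $\{0,\dots,m\}$ with stationary weights proportional to $(2,\dots,2,1)$. Hence $w=1/(2m+1)$, and every rule loses at least a fraction $1/(2m+2)$ of $mU$.

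### 3.5 The gain over fixed splits

**Theorem 5.** *For $m\ge2$ and all values of $g_1$, $g_2$, $p$ and $q_i$,*
$$C^*\le\frac{m}{\lfloor m/2\rfloor}\,C^{\rm fix}.$$
*For no $m\ge2$ can the factor be reduced, even for saturated crossings and rotation rules.*

*Proof.* By (3.6), $pU\le r_0(1)$ and $(1-p)U\le r_0(0)$. Dedicating $\lfloor m/2\rfloor$ lanes to each movement therefore gives $C^{\rm fix}\ge\lfloor m/2\rfloor U$. The inequality follows from Theorem 4(i).

For sharpness, take a saturated crossing with $1/p$ an integer and $b=pg$. Then $U=g$. By Theorem 4(ii), rotation rules reach $(m-o(1))g$ as $g\to\infty$.

Now consider a fixed split with total flow $\lambda$. By (2.1),
$$p_l\lambda_l\le p_lb+1-p_l\le b .$$
Call lane $l$ *heavy* if $\lambda_l>2b$. A heavy lane has $p_l\lambda_l\le2p_l(\lambda_l-b)\le2$. If $j$ lanes are heavy, counting all vehicles and counting turning vehicles gives, respectively,
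$$\lambda\le jg+2mb,\qquad p\lambda\le(m-j)b+2m .$$
Since $\min\{j,m-j\}\le\lfloor m/2\rfloor$, we obtain
$$C^{\rm fix}/g\le\lfloor m/2\rfloor+2m\max\{p,1/b\}.$$
Let first $g\to\infty$ and then $p\to0$. ∎

## 4 Examples

### 4.1 Two lanes

We first take the parameters of [9, Section 4.4.2]: two lanes, a saturated crossing, $g_1=8$, $g_2=16$ and $p=0.3$.

| Division | Capacity (vehicles per cycle) |
|---|---|
| Dedicated lanes, case (1) of [9] | 34.3 |
| One shared lane, flows $1:1$, case (2a) | 33.3 |
| One shared lane, flows $2:3$, case (2b) | 40.0 |
| Any fixed split | at most 42.2 |
| Tandem rule | more than 47.99 |
| No pedestrians | 48 |

The first three rows follow from (2.1). For the fourth, some lane has $p_l\ge0.3$, so $C^{\rm fix}\le r_0(0.3)+24<42.2$. For the fifth, (3.2) gives
$$\omega\le8\,\mathbb P(N_{16}\le7)=8\,\mathbb P(\mathrm{Bin}(23,0.3)\ge16)<0.001 .$$
**In this example, the choice of lanes alone recovers practically all capacity lost to pedestrians.**

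For a matched signal, take $g_1=g_2=10$ and $p=1/2$. Two dedicated lanes have capacity 20, and an even random split has capacity 22.0. Formula (3.2) gives $\omega\approx1.54$ and $C^*\approx36.9$. The asymptotic value of $\omega$ from Theorem 3 is 1.78.

### 4.2 The overflow queue near full capacity

Let $X_t$ be the overflow queue, the number of vehicles present when the green period of cycle $t$ ends. A flow close to $mg$ is impossible without a standing overflow.

**Proposition 1.** *For a saturated crossing, every stable rule satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[X_t]\ge g_1-(mg-\lambda)-\frac{1-p}{p}.$$

*Proof.* Consider the first turning vehicle to arrive after green period $t$. Let $N$ count the straight-going vehicles that arrive after that period and before this vehicle, so that $\mathbb E[N]=(1-p)/p$. The lane that the turning vehicle joins discharges at most $X_t+N$ vehicles during the next walk interval. Cycle $t+1$ therefore has at most $mg-g_1+X_t+N$ departures. The expected number of departures in the first $T$ cycles is $\lambda T-\mathbb E[Q_T]$. Sum over the cycles and let $T\to\infty$ along a sequence on which $\mathbb E[Q_T]$ is bounded. ∎

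## 5 Conclusion and discussion

When all lanes are open to both movements, a rule with memory can improve on the best fixed split by a factor up to $m/\lfloor m/2\rfloor$, and by no more. For a saturated crossing the tandem rule is capacity-optimal. It needs neither the arrival rate, nor the turning fraction, nor the queue lengths, and knowledge of future arrivals adds no capacity. With a matched signal, a second lane reduces the loss per lane from order $g$ to order $\sqrt g$, and a third makes it bounded.

Several questions remain. For random pedestrians we have not determined the exact capacity, and Remark 3 shows that it can lie well below $mU$ when the $q_i$ are not monotone. Theorem 1 concerns clearing times, so it does not identify the rule with the smallest mean delay. In light traffic that rule may be quite different.

**Discussion.** The rules require that drivers follow the lane assignment, that each lane can store its platoons, and that the exits can receive $m$ lanes of traffic. The exact values in Theorems 2 and 3 also ignore the conflicts described in Remark 2. Where these conditions fail, our capacities should be read as upper bounds on what any division of vehicles can achieve.

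## Appendix: A stability criterion

The following lemma is the usual quadratic drift argument for Lindley's recursion, combined with Poisson's equation.

**Lemma A.** *Let $\zeta_n$ be the movement of vehicle $n$. Let $S_n=f(S_{n-1},\zeta_n)$, with $S_0$ fixed, be a finite Markov chain with a single closed class. Let $H_n=\sum_{i\le n}\rho(S_{i-1},\zeta_i)$, where the reward $\rho\ge0$ has stationary mean $\mu$. Let $G_t\ge0$ be bounded, independent and identically distributed, and independent of the vehicles. Suppose that $W_0=0$ and*
$$0\le W_t\le(W_{t-1}-G_t)^++H_{A_t}-H_{A_{t-1}} .$$
*If $\lambda\mu<\mathbb E[G_1]$, then $T^{-1}\sum_{t\le T}\mathbb E[W_t]$ is bounded in $T$.*

*Proof.* Since there is a single closed class, Poisson's equation
$$\psi(x)-\mathbb E[\psi(f(x,\zeta_1))]=\mathbb E[\rho(x,\zeta_1)]-\mu$$
has a solution. Then $M_n=H_n-\mu n+\psi(S_n)$ is a martingale with bounded increments. Put
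$$\eta_t=\mu(A_t-A_{t-1})+M_{A_t}-M_{A_{t-1}}-G_t,\qquad V_0=0,\qquad V_t=(V_{t-1}+\eta_t)^+ .$$
Iterating the inequality for $W_t$ gives
$$W_t\le\max_{1\le j\le t}\Big(H_{A_t}-H_{A_{j-1}}-\sum_{i=j+1}^tG_i\Big)\le V_t+2\max|\psi|+\sup G_1 .$$

The arrival counts are independent of the movements and have finite variance. Given the vehicles and the $G_i$ of the first $t-1$ cycles, $\eta_t$ therefore has mean $-\varepsilon$, where $\varepsilon=\mathbb E[G_1]-\lambda\mu>0$, and second moment at most some constant $\kappa$. Hence
$$\mathbb E[V_t^2]\le\mathbb E[V_{t-1}^2]-2\varepsilon\,\mathbb E[V_{t-1}]+\kappa .$$
Summing over $t$ gives $T^{-1}\sum_{t<T}\mathbb E[V_t]\le\kappa/(2\varepsilon)$. ∎
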